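# The Similarity Phase Transition in Typical $k$-SAT Formulas, $k\ge5$

Claude

*Autonomous unpublished manuscript*

**Abstract** Xu and Li showed that, for random $k$-SAT with $k\ge5$, the similarity degree maximizing the *expected* number of pairs of solutions jumps as the ratio $r$ of clauses to variables grows. We prove that a jump also occurs for the *actual* number of pairs, for every $k\ge5$, at a ratio $r_{cr}$ strictly below the satisfiability threshold. For $r<r_{cr}$, with high probability all but an exponentially small fraction of the pairs have similarity near a continuous function $s_0(r)$. Along some sequence of sizes with ratio tending to $r_{cr}$, pairs that are more similar by a fixed amount cease to be exponentially rare. On a nonempty open set of larger satisfiable ratios, this holds with high probability. We do not prove that it holds at every larger satisfiable ratio.

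A random $k$-SAT formula with $n$ variables and $rn$ clauses is satisfiable with high probability (w.h.p.) below a threshold $r_{sat}$ and unsatisfiable above it [2]. The set of solutions is believed to change abruptly before it becomes empty. Xu and Li [1] studied such changes through the *similarity degree* of two solutions, the fraction of variables on which they agree. For $k\ge5$ they proved that the similarity degree maximizing the expected number of pairs is discontinuous in $r$. This expectation, however, is dominated by exponentially rare formulas at every $r>0$ (see [3]), so their theorem does not describe a typical formula.

For typical formulas, statistical physics predicts a condensation transition, which is discontinuous for $k\ge4$ and continuous for $k=3$ [4, 5]. Mézard, Mora and Zecchina [6] found forbidden distances between solutions for $k\ge8$, but this does not tell which distances carry most pairs. The closest earlier result is that of He, Li and Yang [7]. For all sufficiently large $k$, they locate the ratio above which two random solutions are very similar with probability bounded away from zero. To our knowledge, no discontinuity has been proved for any explicit $k$.

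In this paper we first define *major similarity degree* from the actual number of pairs (definition 2). We then prove that it jumps inside the satisfiable phase for every $k\ge5$, the whole range of [1] (theorem 1). The proof uses no forbidden distances. It shows that the low-similarity phase is locally stable, and hence can end only through a jump.

## 1 Definitions and lemmas

Fix $k\ge5$. Constants $C$ never depend on $n$ or on the parameter $\beta$ below.

**Definition 1** *Formulas and similarity degree*

The formula $\Phi(n,m)$ has $m$ independent uniform clauses, each on $k$ distinct variables. Its number of solutions is $Z$. For $x,y\in\mathbb R^n$ put $x\cdot y=n^{-1}\sum x_iy_i$ and $\|x\|^2=x\cdot x$. Assignments $\sigma,\tau\in\{\pm1\}^n$ have *overlap* $\sigma\cdot\tau$ and *similarity degree* $(1+\sigma\cdot\tau)/2$. Let $N(I)$ count the ordered pairs of solutions with similarity degree in $I$. Let $N_\lambda$ be the sum of $e^{\lambda n\sigma\cdot\tau}$ over all ordered pairs of solutions.

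**Definition 2** *Major similarity degree*

Let $r<r_{sat}$. A number $s\in[0,1]$ is *minor* at $r$ if there is $\varepsilon>0$ such that, for every sequence $m=m(n)$ with $m/n\to r$,
$$N([s-\varepsilon,s+\varepsilon])\le e^{-\varepsilon n}Z^2\quad\text{w.h.p.}$$
Otherwise $s$ is *major*. By compactness the major values form a nonempty closed set. Its maximum is $s_{mj}(r)$.

**Definition 3** *The soft model*

Take $\mathrm{Poisson}(rn)$ clauses with independent uniform literals. Put $w(\sigma)=e^{-\beta\#\{\text{violated clauses}\}}$ and $\theta=1-e^{-\beta}$. Let $\mu$ be the probability measure proportional to $w$, and let $\langle\cdot\rangle$ average over independent samples from it. A *local function* $g=(g_i)$ is a bounded function of the signed neighbourhood of $i$ of some fixed depth. Define
$$\phi_\beta(r)=\lim\frac1nE\ln\sum_\sigma w(\sigma),\qquad F_\beta(r,y;g)=\limsup\frac1nE\ln\sum_\sigma w(\sigma)e^{yn\,g\cdot\sigma},$$
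$$\psi^+_\beta(r,\lambda)=\limsup\frac1nE\ln\sum_{\sigma,\tau}w(\sigma)w(\tau)e^{\lambda n\,\sigma\cdot\tau},$$
and define $\psi^-_\beta$ with $\liminf$. The first limit exists by [8]. Omitting $\beta$ means taking the decreasing limit as $\beta\to\infty$.

**Note 1** For fixed $\beta$, adding a random clause or variable changes these logarithms by $O(1)$ in $L^2$. They therefore have variance $O(n)$, and their normalized means are Lipschitz in $r$. In particular $\phi,F,\psi^\pm$ are upper semicontinuous in $r$. Comparing with a soft formula of slightly smaller ratio gives, whenever $m/n\to r$ and $\psi^+(r,\lambda)$ is finite,
$$n^{-1}\ln N_\lambda\le\psi^+(r,\lambda)+o(1)\quad\text{w.h.p.}\tag1$$
If a probability measure $\mu'\le e^{cn}\mu$ has mean vector $\chi'$, Jensen's inequality gives
$$y\,g\cdot\chi'\le c+\tfrac1n\ln\langle e^{yn\,g\cdot\sigma}\rangle,\qquad \lambda\|\chi'\|^2\le2c+\tfrac1n\ln\langle e^{\lambda n\,\sigma\cdot\tau}\rangle.\tag2$$

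**Definition 4** *The replica symmetric recursion* [9]

Put $p(H)=1/(1+e^{-H})$. The *field* of a variable is the log-odds of the value $+1$. The field of a literal is the log-odds of its being false. Given a symmetric law $\pi$, take $\mathrm{Poisson}(kr)$ independent copies of
$$U=-\ln\Big(1-\theta\prod_{j=1}^{k-1}p(H_j)\Big),\qquad H_j\text{ independent with law }\pi.$$
Split them into two groups by fair coins, and let $A_+,A_-$ be the two sums. Write $T_{r,\theta}\pi$ for the law of $A_+-A_-$, and put
$$B_{r,\theta}(\pi)=B_1(r)-(k-1)rB_2,$$
$$B_1(r)=E\ln(e^{-A_+}+e^{-A_-}),\qquad B_2=E\ln\Big(1-\theta\prod_{j=1}^kp(H_j)\Big).$$
For $H\sim\pi$ put $\chi=\tanh(H/2)$, $q=E\chi^2$ and $a_l=Ep(H)^l$.

Let $\bar r=21.34$ for $k=5$ and $\bar r=2^k\ln2$ for $k\ge6$. A fixed point $\pi=T_{r,\theta}\pi$ with $r\le\bar r$ and $0\le\theta\le1$ is *tame* if $2\ln Ee^H\le1.04$.

**Note 2** We have $r_{sat}<\bar r$. For $k\ge6$ this is the first moment bound. By [10], the formula is w.h.p. unsatisfiable if $(1-2^{-k})^r(2-e^{-kr/(2^k-1)})<1$, which holds for $k=5$, $r=21.33$.

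We shall use the following numbers.

| $l$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | $\ge9$ |
|---|---|---|---|---|---|---|---|---|
| $b_l$ | .295 | .1925 | .1357 | .1018 | .0806 | .0806 | .0806 | $.62/(l-1)$ |
| $\gamma_l$ | 1/16 | 1/16 | 3/64 | .047 | .038 | .032 | .028 | .024 |

Using $\sum_{j\ge8}j^{-a}\le\int_{7.5}^\infty x^{-a}dx$, we find $\sum b_l^4<0.00964$ and $\sum\gamma_lb_l^3<0.00232$. Also $k(k-1)\bar r\,(0.295)^{k-5}\le426.8$ for all $k\ge5$. Hence
$$k\bar r\sum_{l\ge2}b_l^{k-1}<1.03,\qquad k(k-1)\bar r\sum_{l\ge2}\gamma_lb_l^{k-2}<0.991.\tag3$$

**Lemma 1** *A tame fixed point satisfies $q\le0.18$, $a_l\le b_l$ and $2\ln Ee^H\le1.03$. The tame triples $(r,\theta,\pi)$ form a compact set, on which $B$ is continuous and each exponential moment is bounded. A fixed point with $r\le\bar r$ and $\theta<1$ that is weakly close enough to a tame one is tame.*

**Proof.** The law of $H$ is symmetric compound Poisson, so $EH^2\le2\ln Ee^H\le1.04$ and $E\cos tH\ge e^{-0.52t^2}$. The Fourier transform of $\operatorname{sech}^2$ is nonnegative. Thus $1-q\ge E\operatorname{sech}^2x$ for $x\sim N(0,0.26)$. From $\ln\cosh x\le x^2/2-x^4/12+x^6/45$ we obtain, with $v=0.26/1.52$,
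$$1-q\ge Ee^{-x^2}\Big(1+\frac{x^4}6-\frac{2x^6}{45}\Big)=\frac{1+v^2/2-2v^3/3}{\sqrt{1.52}}>0.82.$$
The maximum of $\tanh^4x/x^2$, attained where $\sinh2x=4x>0$, is below $0.35$. So $E\chi^6\le E\chi^4\le0.091$. Expanding $a_l=2^{-l}E(1+\chi)^l$ gives $a_l\le b_l$ for $l\le6$, and monotonicity gives it for $l=7,8$. For larger $l$,
$$a_l=E[p^{l-1}(1-p)e^H]\le\frac{e^{0.52}}{e(l-1)}\le b_l.$$
By (3), $2\ln Ee^H=kr\sum_{l\ge2}\theta^la_l^{k-1}\le1.03$.

Put $G(t)=Ee^{tH}=\exp(krE(\cosh tU-1))$ and $Y=\ln(1+e^H)$. Since $U\le\min_jY_j$, we have $Ee^{(k-1)tU}\le(Ee^{tY})^{k-1}$. A bound on one exponential moment therefore bounds all of them. Compactness and continuity follow.

Finally, consider a fixed point with $\theta<1$ near a tame one. Its function $G$ is finite, and $krP(Y>x_0)^{k-2}\le0.1$ for a constant $x_0$. For $0\le t\le1$,
$$\ln G(t)\le kr(\cosh tx_0-1)+0.1(1+G(t)).$$
So $G$ cannot reach $2$ on a fixed interval $[0,t_0]$. All exponential moments are again uniformly bounded. Weak closeness then makes $2\ln Ee^H$ close to a number at most $1.03$. ∎

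**Lemma 2** *There are $l_0,\delta_0>0$ and $C$, depending only on $k$, with the following property. Let $(p_j,D_j)$, $j<k$, be independent copies of a pair $(p,D)$, with $0\le p\le1$, that has the same law as $(1-p,-D)$. Put $P=\prod p_j$, assume $\theta P<1$, and let*
$$\Lambda=\frac{\theta P}{1-\theta P}\sum_j(1-p_j)D_j,$$
*which is the differential of $U$. If $r\le\bar r$ and $Ep^l\le b_l+\delta_0$ for $2\le l\le l_0$, then*
$$krE\Lambda^2\le0.995\,ED^2+C\sum_{l=2}^{l_0}\big(Ep^l(1-p)D\big)^2.\tag4$$

**Proof.** With $a_l=Ep^l$, expansion in powers of $\theta P$ gives
$$E\Lambda^2=(k-1)\sum_{l\ge2}(l-1)\theta^l\Big[a_l^{k-2}Ep^l(1-p)^2D^2+(k-2)a_l^{k-3}\big(Ep^l(1-p)D\big)^2\Big].$$
For all $p\in[0,1]$,
$$\tfrac12(l-1)\big[p^l(1-p)^2+(1-p)^lp^2\big]\le\gamma_l.\tag5$$
Indeed, for $l\le4$ the maximum is at $p=1/2$. For $l\ge5$, maximizing the two terms separately on $p\ge1/2$ gives at most $(l-1)[2e^{-2}/(l(l+2))+2^{-l-3}]\le\gamma_l$.

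Since $\sum(l-1)p^l(1-p)^2\le1$, the Cauchy–Schwarz inequality bounds all terms with $l>l_0$ together by $Ca_{l_0}ED^2$. For $l\le l_0$ use symmetry, (5) and (3). Take $l_0$ large and then $\delta_0$ small. ∎

The neighbourhood of a variable converges to the signed tree in which every variable has $\mathrm{Poisson}(kr)$ child clauses. The next property is called endogeny in [11].

**Property 1** *Let $\pi$ be tame with $\theta=1$. There is a function $H$ of the tree that has law $\pi$ and satisfies the recursion.*

**Proof.** Put independent fields of law $\pi$ at depth $L$ and run the recursion. Let $v_L$ be the expected conditional variance of the root field given the tree. Apply the Efron–Stein inequality to $U$, conditionally on the tree, and integrate its derivative between the two values of the resampled input. Sign symmetry, (5) and (3) give $v_{L+1}\le0.991v_L$. The conditional means form an $L^2$-bounded martingale, and its limit is the required $H$. ∎

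Let $h$ be the conditional mean of $H$ given the depth-$L$ neighbourhood, truncated to $[-L,L]$, and put $\bar\chi=\tanh(h/2)$. These are local functions, which we set to zero on neighbourhoods with cycles. On the tree, $h\to H$ in $L^2$ as $L\to\infty$, and $Ee^{t|h|}\le Ee^{t|H|}$ for $t\ge0$.

The next lemma applies the interpolation of [12] to local functions. Local statistics are also studied, for large $k$, in [7, Section 3].

**Lemma 3** *Let $\pi$ be tame at $(r,1)$, and let $g$ be local. Then $\phi(r)\le B_{r,1}(\pi)$, and*
$$F(r,y;g)\le B_{r,1}(\pi)+yE[g\chi]+o(|y|)\qquad(y\to0).$$

**Proof.** Assume $|g|\le1$ and fix $x\ne0$. Mark each variable with probability $t$, and give a marked variable the factor $e^{xg_i\sigma_i}$. By Jensen's inequality, the expected logarithm of the resulting partition function bounds the one defining $F_\beta(r,tx;g)$ from above.

Let $S$ consist of the variables within the depth of $g$ from a mark. The fraction $|S|/n$ converges to some $s=O(t)$. Reveal all clauses meeting $S$. The other clauses form a fresh formula on the $n'$ remaining variables, with ratio tending to $r'=r(1-s)^{k-1}$.

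Replace this fresh formula gradually by $\mathrm{Poisson}(kr'n')$ one-literal factors, each equal to $e^{-U}$ when its literal is false. Let $Q_j$ be the fraction of literals on these variables that are false in all of $j$ samples. The derivative of the expected logarithm along the replacement is
$$r'n'\sum_j\frac{\theta^j}jE\langle Q_j^k-kQ_ja_j^{k-1}\rangle\ge(k-1)r'n'B_2,$$
by convexity of $Q\mapsto Q^k$. So the original value is at most the final one minus $(k-1)r'n'B_2$.

Evaluate the final value as $n\to\infty$, $\beta\to\infty$ and $t\to0$, in this order. Normalizing the one-variable weights outside $S$ contributes $(1-s)B_1(r')$. It leaves independent boundary fields whose law tends to $\pi$.

All but $o(t)n$ variables of $S$ lie in components that are trees around a single mark. The other components contribute at most $o(t)n$, because clause weights are at most one. The logarithm of a tree's partition function is the sum of $\ln(e^{-A_+}+e^{-A_-})$ over its variables in $S$, plus $\ln\langle e^{xg\sigma}\rangle$ at the root. With boundary law $\pi$, each summand has mean $B_1(r)$, and the last term has mean at most $xE[g\chi]+x^2/2$. Passing to this law is justified because the logarithm is bounded in absolute value by a constant times the size of the tree, plus the sum of the absolute boundary fields. Hence
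$$F(r,tx;g)\le(1-s)\big(B_1(r')-(k-1)r'B_2\big)+sB_1(r)+txE[g\chi]+tx^2/2+o(t).$$
The fixed point equation gives $B_1'(r)=kB_2$. So the first two terms sum to $B_{r,1}(\pi)+o(t)$. Since $|x|$ is arbitrarily small, the second claim follows. The case $t=0$ gives the first. ∎

**Definition 5** *The replica symmetric set*

$\mathcal R$ is the set of $r\le\bar r$ such that $\phi(r)=B_{r,1}(\pi)$ for some tame fixed point $\pi$ at $(r,1)$.

This set contains $0$. It is closed by lemmas 1 and 3 and upper semicontinuity. For $r\in\mathcal R$, lemma 3 shows that the convex function $F(r,\cdot\,;g)$ has derivative $E[g\chi]$ at zero for every local $g$. This determines $\chi$, so $\pi=\pi_r$ is unique. By compactness, its value $q(r)$ is continuous on $\mathcal R$.

**Lemma 4** *The function $\phi$ is finite and Lipschitz in a neighbourhood of each $r_0\in\mathcal R$.*

**Proof.** Fix $r$ and $\beta$. Consider sequences of soft models with ratio tending to $r$ and any fixed number of extra random soft $(k-1)$-clauses. Add to $\ln w$ the perturbation $n^{1/3}\sum_a2^{-a}x_aG_a(\sigma)$. Here the $x_a$ are independent and uniform on $[1,2]$, and the $G_a$ are independent Gaussian processes with covariance $(\sigma\cdot\tau)^a$. The perturbation changes expected logarithms by $o(n)$. Deleting a variable changes its covariance by $o(1)$, which is negligible by Gaussian interpolation.

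We use two results from [13, Theorems 3.2 and 2.14].

* On average over $x$, the Ghirlanda–Guerra identities hold asymptotically. They say that, given the overlaps $R_{ii'}$ of $j$ samples, $R_{i,j+1}$ has law $j^{-1}(\mathcal L(R_{12})+\sum_{i'\le j,\,i'\ne i}\delta_{R_{ii'}})$.
* Every limit satisfying these identities is ultrametric: $R_{12}\ge\min(R_{13},R_{23})$.

The expected decrease of the log partition function caused by a random soft $l$-clause is
$$c_l=\sum_j\frac{\theta^j}jE\langle Q_j^l\rangle\le\beta.$$
Let $c^*$ be the supremum of $\limsup c_{k-1}$ over our sequences. Fixing a variable instead of deleting it leaves $\mathrm{Poisson}(kr/2)$ extra $(k-1)$-clauses. Therefore
$$\limsup c_1\le\ln2+(kr/2)c^*.\tag6$$
Since $c_{k-1}\le c_1$, this bounds $c^*$ uniformly in $\beta$ for $r$ near $0$.

Now let $r_0>0$. Let $g_i$ be the sign of the only occurrence of $i$ if $i$ has degree one, and $0$ otherwise. Given $\varepsilon>0$, lemma 3 provides $y>0$ such that
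$$F_\beta(r,y;g)\le\phi(r_0)+y(E[g\chi]+\varepsilon)$$
for all large $\beta$ and all $r$ in a fixed neighbourhood of $r_0$. Suppose that
$$\phi_\beta(r)\ge\phi(r_0)-\varepsilon y.\tag7$$
Then $\limsup E\langle g\cdot\sigma\rangle\le E[g\chi]+2\varepsilon$, uniformly in $x$.

Let $P$ be the probability, under the perturbed measure, that a fresh $(k-1)$-clause is violated. Adding a clause at an isolated variable shows that
$$E\langle g\cdot\sigma\rangle=kre^{-kr}\sum_{l\ge1}(\theta/2)^lEP^l+o(1),\qquad E[g\chi]=kr_0e^{-kr_0}\sum_{l\ge1}2^{-l}a_l^{k-1}.$$
Here $EP=a_1^{k-1}$ and $EP^2=4^{1-k}E\langle(1+R_{12})^{k-1}\rangle$. For small $\varepsilon$, large $\beta$ and $r$ near $r_0$, lemma 1 gives
$$\limsup E\langle(1+R_{12})^{k-1}\rangle\le1.18^{k-1}+0.77^{k-1}+0.1<0.6\cdot1.45^{k-1}.$$
So in every limit $R_{12}<0.45$ with probability at least $0.4$.

By ultrametricity, the relation $R_{ii'}\ge0.45$ divides the samples into classes. By the identities, sample $j+1$ starts a new class with conditional probability at least $0.4/j$. Thus $j$ samples form fewer than $20$ classes with probability at most $Cj^{-1/5}$. The average of $20$ samples from different classes has squared norm below $1/2$. They then agree on fewer than half the variables, which forces $Q_j<1/4$. Splitting the series for $c_{k-1}$ accordingly and using (6),
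$$c^*\le4^{2-k}\big(\ln2+(kr/2)c^*\big)+C\sum_jj^{-6/5}.$$
As $4^{2-k}kr/2<0.9$, we get $c^*\le C$.

The derivative in $r$ of the normalized expected logarithm is $-c_k\ge-c_{k-1}$. So $\phi_\beta$ is $C$-Lipschitz near $r_0$ as long as (7) holds. It holds for $r\le r_0$, and by continuity it persists, within our neighbourhood, up to $r_0+\varepsilon y/C$. Let $\beta\to\infty$. ∎

To return to exact solutions we adapt the clause replacement of Carenini [2] and the deletion argument of [14], both explained in [15]. Those arguments concern satisfiability, and we need them for weighted numbers of pairs.

**Lemma 5** *Let $0\le r<r'$, $0\le\lambda\le1$, $a\in\mathbb R$ and $\eta>0$. For some $\beta$ and all large $n$,*
$$P\big(N_\lambda\ge e^{(a-2\eta)n}\text{ in }\Phi(n,\lfloor rn\rfloor)\big)\ge P\Big(\sum_{\sigma,\tau}w(\sigma)w(\tau)e^{\lambda n\sigma\cdot\tau}\ge e^{an}\text{ at ratio }r'\Big)-\eta.$$

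**Proof.** Deleting clauses only increases the soft sum. We may therefore let clauses on distinct variables arrive at rate one, and use the soft sum at time $r''n$, where $r<r''<r'$.

Allow a third value $0$, which satisfies both literals of a variable. For a set $S$ of such assignments put $W(S)=\sum_{x,y\in S}e^{\lambda\sum x_iy_i}$. The kernel is positive semidefinite with positive entries, so $\sqrt W$ is monotone and subadditive. Write $S\wedge A$ for the members of $S$ satisfying $A$.

Let $\Omega_j$ consist of the assignments with at most $\varepsilon n$ zeros, all among the first $j$ coordinates, where $\varepsilon<1/4$. Put $K_j=e^{(a-2\eta)n+\eta j}$. Let $t_j$ be the first time at which the solutions in $\Omega_j$ have $W<K_j$, capped at $r''n$. Put $D_j=(t_j-t_{j-1})_+$.

If $D_j>0$, then just before $t_j$ the pairs with a zero at $j$ carry a fraction at least $1-e^{-\eta}$ of the weight. At most $2\varepsilon n/(1-e^{-\eta})$ coordinates can have this property. By symmetry among the first $j$ coordinates,
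$$P(D_j>0)\le C\varepsilon n/j.\tag8$$

We claim that $ED_j^{5/4}\le C$, uniformly in $j$ and $\varepsilon$. Delete coordinate $j$ from $\Omega_{j-1}$, and let $S_t$ be the set of members satisfying the clauses that avoid $j$ and arrive by time $t$. The clauses containing $j$, up to time $r''n$, leave two independent Poisson lists $A,A'$ of $(k-1)$-clauses, one for each value of $j$. For $t_{j-1}\le t<t_j$,
$$W(S_t\wedge A)<K_j,\qquad W(S_t\wedge A')<K_j,\qquad W(S_t)\ge K_j/25.$$
The probability $\rho_t=P(W(S_t\wedge A)<K_j\mid S_t)$ is nondecreasing in $t$.

Suppose $\rho_t\ge x\ge1/n$. Then $d=\lceil C\ln(2/x)\rceil$ random $(k-1)$-clauses bring $W(S_t)$ below $K_j$ with probability at least $x/2$. Replace them one at a time by blocks of $b$ random $k$-clauses, multiplying the threshold by $k^2$ each time.

For one replacement, condition on the other clauses. Let $S'$ be the remaining set and $K'$ the threshold. Call a literal $\ell$ bad if $W(S'\wedge\ell)<K'$, and let $\vartheta$ be the fraction of bad literals. The short clause succeeds only if all its literals are bad, which has probability at most $\min(1,2\vartheta^{k-1})$. A $k$-clause of bad literals brings $W$ below $k^2K'$. If $\vartheta\ge4k/n$, the block contains one with probability at least $1-e^{-b(\vartheta/2)^k}$. So a replacement loses probability at most $C(b^{1-k}+n^{1-k})$.

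Take $b=\lceil C(d/x)^{1/(k-1)}\rceil$. Then $db$ clauses bring $W$ below $k^{2d}K_j$ with probability at least $x/4$. Each further clause multiplies its expectation by at most $1-4^{-k}$. Thus $Cdb$ clauses bring $W$ below $K_j/25$ with probability at least $x/8$. By repeated trials, the time this takes has $L^2$ norm at most $Cdb/x\le Cx^{-3/2}$.

Given the process $(S_t)$, the probability that both lists succeed while $\rho_t<2x$ is at most $4x^2$. Summing over dyadic $x\ge1/n$ proves the claim:
$$ED_j^{5/4}\le C\sum_xx^{2-15/8}+Cn^{5/4-2}\le C.$$
By (8) and Hölder's inequality, $E(t_n-t_0)_+\le C\varepsilon^{1/5}n$.

Finally, for large $\beta$, pairs in which an assignment violates more than $\varepsilon n$ clauses contribute less than $e^{an}/2$ to the soft sum. In every other assignment, put a zero in each violated clause. This map is at most $2^{\varepsilon n}$ to one and changes overlaps by at most $2\varepsilon$. So for small $\varepsilon$, a soft sum of at least $e^{an}$ implies $t_n=r''n$. On that event, Markov's inequality gives $t_0>(r+r'')n/2$ outside probability $\eta/2$. W.h.p. more than $rn$ clauses have arrived by that time. ∎

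Taking $\lambda=0$ shows that the open neighbourhoods in lemma 4 lie below $r_{sat}$. Together with (1), it gives, for $r$ in these neighbourhoods and $m/n\to r$,
$$n^{-1}\ln Z\to\phi(r)\quad\text{in probability}.\tag9$$

**Property 2** *Let $r_0\in\mathcal R$ and $\delta>0$, and form $\bar\chi$ from $\pi_{r_0}$ with $L$ large. For $r$ in a neighbourhood of $r_0$, suppose that*
$$\psi^+(r,\lambda)<2\phi(r)+\lambda(q(r_0)+\delta)\quad\text{for some }\lambda>0.$$
*Then there is $c>0$ such that, for all large $\beta$ and at ratio $r+o(1)$, w.h.p.*
$$\|\chi'-\bar\chi\|^2\le2\delta\quad\text{for the mean $\chi'$ of every probability measure }\mu'\le e^{cn}\mu.\tag{10}$$
*If the hypothesis holds only for $\psi^-$, the conclusion holds along infinitely many windows $n_i\le n\le(1+\eta)n_i$, where $\eta>0$ may depend on $\beta$.*

**Proof.** Write $q=q(r_0)$. For large $L$, lemma 3 gives $y>0$ with $F(r,-y;\bar\chi)<\phi(r)-y(q-\delta/5)$ at $r=r_0$. By lemma 4 and upper semicontinuity, this holds for nearby $r$ too. Both strict inequalities persist with a fixed margin for large $\beta$. For small $c$, (2) gives $\bar\chi\cdot\chi'\ge q-\delta/5$ and $\|\chi'\|^2\le q+\delta$. Also $\|\bar\chi\|^2\le q+\delta/5$ w.h.p., and (10) follows. By note 1, a strict inequality along a subsequence extends to windows. ∎

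The last two lemmas express the local stability. They are contraction arguments in the tradition of Talagrand [16]. Both use the local functions $g_l=(p(h)^{l-1}-p(-h)^{l-1})/4$. If $\ell$ is a uniform literal and $h_\ell$ is its field according to $h$, then
$$E_\ell\big[p(h_\ell)^{l-1}\mathbf 1\{\ell\text{ is false in }\sigma\}\big]=g_l\cdot\sigma+\text{const}.\tag{11}$$

**Lemma 6** *For every sufficiently small $\delta>0$, depending only on $k$, each $r_0\in\mathcal R$ has a neighbourhood in which $r\notin\mathcal R$ implies*
$$\psi^-(r,\lambda)\ge2\phi(r)+\lambda(q(r_0)+\delta)\quad\text{for all }\lambda>0.$$

**Proof.** Suppose the inequality fails. Fix a large $\beta$, so that (10) holds along windows. We show that $r\in\mathcal R$.

Add $n^{3/4}\sum_{l=2}^{l_0}x_l\,g_l\cdot\sigma$ to $\ln w$, with the $x_l$ independent and uniform on $[0,1]$. This changes logarithms by $o(n)$, and its effect on adding a clause or a variable is $o(1)$. Integrating the derivative of $\langle g_l\cdot\sigma\rangle$ in $x_l$ gives
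$$E\operatorname{Var}(g_l\cdot\sigma)\le2n^{-3/4}.\tag{12}$$
Consider sequences of such models with ratio tending to $r$ and sizes within bounded distance of the windows. Allow a fixed number of extra random soft $(k-1)$-clauses, and a fixed number of random literals set to false. W.h.p. their measures $\nu$ have density $e^{o(n)}$ relative to $\mu$. So (10) and (12) apply to them.

Let $f=\sigma_v$ for a uniform variable $v$. For a uniform literal $\ell$ put
$$D=\nu(f\mid\ell\text{ false})-\nu(f\mid\ell\text{ true}),$$
with $D=0$ if $\ell$ is already fixed. Let $X\le4$ be the supremum of $\limsup ED^2$ over our sequences. We prove that $X=0$, omitting terms $o(1)$.

Remove the variable of $\ell$. The two conditional measures arise by adding two independent lists of $\mathrm{Poisson}(kr/2)$ short clauses. The Poincaré inequality for Poisson processes gives
$$X\le kr\sup\limsup E\Gamma^2,\qquad\Gamma=\frac{\theta\operatorname{Cov}_\nu(\mathbf 1_V,f)}{1-\theta\nu(V)},\tag{13}$$
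where $V$ is the event that fresh literals $\ell_1,\dots,\ell_{k-1}$ are all false.

Put $p_j=\nu(\ell_j\text{ false})$, $\xi_j=\mathbf 1\{\ell_j\text{ false}\}-p_j$ and $\tilde f=f-\nu(f)$. Let $D_j$ be the value of $D$ at $\ell_j$, and let $\tilde R=(\sigma-\nu(\sigma))\cdot(\tau-\nu(\tau))$. Then $|\tilde R|\le C\sqrt\delta$ except with probability $o(1)$. Otherwise, fixing $\sigma$ and conditioning $\tau$ on a large positive or negative value of $\tilde R$ would contradict (10). Also $E\langle\tilde R^2\rangle=E\operatorname{Cov}(\sigma_u,\sigma_v)^2\le X$ for uniform $u,v$. Hence, for $|S|\ge2$,
$$E\,\nu\Big(\tilde f\prod_{j\in S}\xi_j\Big)^2=4^{-|S|}E\langle\tilde R^{|S|+1}\rangle\le C\sqrt\delta\,X.\tag{14}$$

Expand $\mathbf 1_V=\prod(p_j+\xi_j)$ and put $P=\prod p_j$. Up to terms bounded by (14), the covariance in (13) equals $P\sum(1-p_j)D_j$. Moreover, given $v$ and any one literal, the mean square of $\nu(V)-P$ is at most $C\langle|\tilde R|\rangle\le C\sqrt\delta$. This is because each term of that difference contains another literal, over which we can average.

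Fix $\varepsilon>0$ and compare $\Gamma$ with the quantity $\Lambda$ of lemma 2.

**Case 1** Some $p_j\le1-\varepsilon$. Both denominators are at least $\varepsilon$. By the preceding bounds, this case contributes at most $C\varepsilon^{-4}\sqrt\delta\,X$ to $E(\Gamma-\Lambda)^2$.

**Case 2** All $p_j>1-\varepsilon$. Let $\nu^j$ be $\nu$ conditioned on $\ell_j$ being true. It is again one of our measures. Partition $V^c$ by the first true literal and use $1-\theta\nu(V)\ge1-p_j$. This gives
$$|\Gamma|\le\sum_j\Big(|D_j|+\big|\operatorname{Cov}_{\nu^j}(f,\mathbf 1\{\ell_1,\dots,\ell_{j-1}\text{ false}\})\big|\Big),\qquad|\Lambda|\le\sum_j|D_j|.$$
Expand these covariances as before. The higher-order terms obey (14). Each remaining term has mean square at most $X$ and is bounded by a quantity involving at most two literals. A third, independent literal must also have $p>1-\varepsilon$. By (10), its conditional probability of doing so is at most some $\varepsilon'$. For $L$ large and $r$ near $r_0$, lemma 1 lets us make $\varepsilon'$ arbitrarily small with $\varepsilon$ and $\delta$. This case contributes at most $C(\varepsilon'+\sqrt\delta)X$.

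Now apply (4), given $\nu$ and $v$. Its moment condition follows from (10) and lemma 1. We have $p^l(1-p)D=p^{l-1}\operatorname{Cov}(\mathbf 1\{\ell\text{ false}\},f)$. Replacing $p^{l-1}$ by $p(h_\ell)^{l-1}$ costs $C\delta X$ in the last sum of (4), and what remains vanishes by (11) and (12). Choosing $\varepsilon$ and then $\delta$ small, (13) gives $X\le0.999X$. Thus $X=0$.

It follows that $E\langle\tilde R^2\rangle\to0$, so any fixed number of fresh literals are asymptotically independent. We finish by the scheme of Aizenman, Sims and Starr [17]. Since the limit $\phi_\beta(r)$ exists, each window contains an $n$ at which the expected logarithm grows by at most $\phi_\beta(r)+o(1)$ from size $n-1$ to size $n$.

Compare both sizes with the model obtained by deleting variable $n$, and let $\rho$ be the empirical law of its literal fields. One size adds a variable with $\mathrm{Poisson}(kr)$ clauses. The other adds $\mathrm{Poisson}((k-1)r)$ clauses. By independence, the increment is $EB_{r,\theta}(\rho)+o(1)$.

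Restoring the variable changes $\rho$ by $o(1)$, and its field has conditional law $T_{r,\theta}\rho+o(1)$. By exchangeability, $E[G(\rho)\int b\,d(\rho-T_{r,\theta}\rho)]\to0$ for all continuous test functions $G,b$. So every limit of $\rho$ is almost surely a fixed point. It is close to $\pi_{r_0}$ by (10), hence tame by lemma 1.

Some tame fixed point therefore has $B_{r,\theta}\le\phi_\beta(r)$. Let $\beta\to\infty$. Compactness and lemma 3 give $r\in\mathcal R$. ∎

We also need stability on the exponential scale. As in robust reconstruction on trees [18], rare large deviations of the inputs must be treated separately from small ones.

**Lemma 7** *For every sufficiently small $\delta>0$, depending only on $k$, the following holds. If $r\in\mathcal R$ and $\psi^+(r,\lambda_0)<2\phi(r)+\lambda_0(q(r)+\delta)$ for some $\lambda_0>0$, then*
$$\psi^+(r,\lambda)\le2\phi(r)+\lambda q(r)+o(|\lambda|)\qquad(\lambda\to0).\tag{15}$$

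**Proof.** Let $\nu(\sigma,\tau)$ be proportional to $\mu(\sigma)\mu(\tau)e^{\lambda n\sigma\cdot\tau}$. In this proof $o(1)$ refers to the limits $n\to\infty$, $\beta\to\infty$, $\lambda\to0$, $L\to\infty$, in that order. By convexity in $\lambda$, it suffices to prove $E\nu(\sigma\cdot\tau)=q(r)+o(1)$.

*Step 1: conditioning.* Put $\alpha=\sqrt{|\lambda|}$. Choose a random set of variables whose size is uniform on $\{0,\dots,\lfloor\alpha n\rfloor\}$. Let $\zeta$ be the values of both assignments on this set, and $\nu_\zeta$ the conditional measure. Here $\langle\cdot\rangle$ denotes the average over $\zeta\sim\nu$.

By the pinning lemma [19], under $\nu_\zeta$ the pairs $(\sigma_i,\tau_i)$ at any fixed number of random variables are independent, up to expected total variation $o(1)$. The mutual information of $\sigma$ and $\tau$ is at most $2|\lambda|n$. Revealing the variables one by one, the chain rule shows that the conditional informations $I(\sigma_i;\tau_i\mid\text{earlier pairs})$ sum to at most this amount. So the mean of $I(\sigma_i;\tau_i\mid\zeta)$ is at most $2|\lambda|/\alpha+o(1)$. Thus the two values at a random variable are asymptotically independent as well.

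Discard the $\zeta$ with $\nu(\zeta)<e^{-2\alpha n}$, whose total mass is exponentially small. For every other $\zeta$, both marginals of $\nu_\zeta$ are at most $e^{2(\alpha+|\lambda|)n}\mu$.

For a uniform literal $\ell$, let $H^1,H^2$ be its fields in these two marginals, and put $\Delta^a=H^a-h_\ell$. Write $[x]=\min(|x|,M)$ and
$$Y(\zeta)=E_\ell\big([\Delta^1]^2+[\Delta^2]^2\big),\qquad Y'(\zeta)=E_\ell\big[|\Delta^1|+|\Delta^2|\big]^\omega.$$
The constants $M\ge1$ and $\omega\ge4$ are chosen below. By (10), w.h.p. $Y(\zeta)\le\delta'$ for all retained $\zeta$, where $\delta'\to0$ with $\delta$. Lemma 3, (2) and (11) give, uniformly in these $\zeta$,
$$E_\ell\,p(h_\ell)^{l-1}\big(p(H^a)-p(h_\ell)\big)=o(1)\qquad(2\le l\le l_0).\tag{16}$$
Let $\bar Y,\bar Y'$ be the iterated upper limits of $E\langle Y\rangle,E\langle Y'\rangle$. In the first limit we include a supremum over sequences of ratios tending to $r$.

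*Step 2: adding a variable.* By symmetry we may evaluate these means at one variable, which lies outside the chosen set with probability $1-o(1)$. Remove it, and let $\nu$ now refer to the remaining model. The clauses of the variable supply $d$ fresh input literals, where $d/(k-1)$ is asymptotically $\mathrm{Poisson}(kr)$.

Run the recursion on the inputs $h_\ell$, $H^1$ and $H^2$. Call the resulting clause terms $U^0,U^1,U^2$, and let $z_0,z_1,z_2$ be the values of $e^{-A_+}+e^{-A_-}$. Let $\Delta^a_{out}$ be the output field for $H^a$ minus that for $h_\ell$. Put
$$W=\frac{z_1z_2}{z_0^2},\qquad S=\sum_{\text{clauses}}\big(|U^1-U^0|+|U^2-U^0|\big).$$
Then $|\ln W|\le S$, $W\le4/z_0^2$ and $|\Delta^1_{out}|+|\Delta^2_{out}|\le S$.

The variable $1/z_0$ is tight, uniformly in our limits. So on the event $\langle W\rangle\ge e^{-M}/2$, step 1 shows that restoring the variable reweights $\zeta$ by $W/\langle W\rangle$ and gives it the two output fields, up to errors $o(1)$ in the corresponding probabilities. By property 1, the output for $h_\ell$ differs from the variable's own $h$ by $o(1)$ in probability.

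*Step 3: large deviations.* Fix $\zeta$, and let $E$ average over the new clauses. We claim that, for suitable $M$ and $\omega$,
$$E(1+W)[S]^\omega\le\tfrac14e^{-M}Y'+CY^{3/2}.\tag{17}$$
For input $i$ put $x_i=[|\Delta_i^1|+|\Delta_i^2|]$. Let $P_i$ be the product of $p(h_\ell)$ over the other inputs of its clause, and $V_i=-\ln(1-P_i)$.

With those inputs fixed, $U$ is $P_i$-Lipschitz in input $i$ and lies in $[0,V_i]$. It is always $1$-Lipschitz in each input. Choose $i$ with the largest $x_i$ and change that input first. We get
$$[S]\le\rho_ix_i+b,\qquad\rho_i=\max\big(P_i,\min(1,2V_i/M)\big),\qquad b=\sum_{j\ne i}x_j.$$
If $b<1$, then $1+W\le4e^{2V_i}$. If $b\ge1$, then $[S]\le Mb$. Using $(x+b)^\omega\le2x^\omega+Cb^\omega$, in both cases
$$(1+W)[S]^\omega\le8\sum_ie^{2V_i}\rho_i^\omega x_i^\omega+C(1+z_0^{-2})d^\omega\sum_{i\ne j}x_i^2x_j^2.$$
By lemma 1, the $L^4$ norm of $z_0^{-2}$ given $d$ is at most $C^d$. Hölder's inequality therefore bounds the mean of the second term by $CY^{3/2}$.

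The first term has mean at most $Ck^2\bar r\,E[e^{2V_i}\rho_i^\omega]\,Y'$ with an absolute constant $C$, and
$$E[e^{2V_i}\rho_i^\omega]\le e^{-2M}Ee^{10V_i}+e^{M/2}\max\big(\tfrac12,1-e^{-M/4}\big)^\omega.$$
Taking $M$ and then $\omega$ large proves (17).

*Step 4: small deviations.* Fix a small $\varepsilon>0$ and put $\hat\Delta=\Delta^a\mathbf 1\{|\Delta^a|\le\varepsilon\}$. Replacing $\Delta^a$ by $\hat\Delta$ changes some input with probability at most $C_\varepsilon Y'$. The second derivatives of $U$ are bounded, so the truncated inputs change $U$ by $\Lambda+O(\varepsilon\sum|\hat\Delta_j|)$. Here $\Lambda$ is formed with $p=p(h_\ell)$ and $D=\hat\Delta$.

By Taylor's formula and (16), $|Ep^l(1-p)\hat\Delta|\le C_\varepsilon Y+o(1)$. The clause signs are independent and fair, so lemma 2 yields
$$E\big([\Delta^1_{out}]^2+[\Delta^2_{out}]^2\big)\le(0.995+C\varepsilon)Y+C_\varepsilon(Y'+Y^2)+o(1).\tag{18}$$

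*Step 5: reweighting.* If $\langle W\rangle<e^{-M}/2$, then $S\ge M$ for at least half the mass of $\zeta$. On this event use the trivial bound $M^\omega\le2\langle[S]^\omega\rangle$. On its complement the reweighting factor is at most $2e^MW$. By (17),
$$\bar Y'\le\tfrac12\bar Y'+C\sqrt{\delta'}\,\bar Y.$$

If $\langle W\rangle\ge e^{-2\varepsilon}$ and $S\le\varepsilon$, the reweighting factor is at most $e^{3\varepsilon}$, and we use (18). If $\langle W\rangle\ge e^{-2\varepsilon}$, the values of $\zeta$ with $S>\varepsilon$ contribute at most $C_\varepsilon\langle W[S]^\omega\rangle$. If $\langle W\rangle<e^{-2\varepsilon}$, then $S>\varepsilon$ for mass at least $1-e^{-\varepsilon}$, so the trivial bound $2M^2$ is at most $C_\varepsilon\langle[S]^\omega\rangle$. For small $\varepsilon$, (17) and (18) give
$$\bar Y\le0.997\,\bar Y+C\big(\bar Y'+\sqrt{\delta'}\,\bar Y\big).$$
For small $\delta$, the last two inequalities force $\bar Y=0$. So both conditional mean vectors approach $\bar\chi$. By step 1, $E\nu(\sigma\cdot\tau)=E\|\bar\chi\|^2+o(1)=q(r)+o(1)$. ∎

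## 2 Existence theorem of the phase transition for typical formulas

**Theorem 1** *For every $k\ge5$ there are $\delta>0$, ratios $0<r_{cr}\le r_*<r_1<r_{sat}$, and a continuous function $s_0:[0,r_1]\to[0.5,0.59]$ with the following properties.*

a) *At every $r\in[0,r_1]$, either $s_0(r)$ is the only major similarity degree, or $s_{mj}(r)\ge s_0(r)+\delta$.*

b) *The first alternative holds for all $r<r_{cr}$, and the second holds at $r_{cr}$. In particular,*
$$s_{mj}(r_{cr})\ge\lim_{r\uparrow r_{cr}}s_{mj}(r)+\delta.$$

c) *There is an open set $J\subset(r_*,r_1)$ with $r_*$ in its closure such that, for each $r\in J\cup\{r_*\}$ and each $\varepsilon>0$, the formula $\Phi(n,\lfloor rn\rfloor)$ satisfies*
$$N([s_0(r)+\delta,1])\ge e^{-\varepsilon n}Z^2>0\quad\text{w.h.p.}$$

d) *For $r\le r_*$ we have $s_0(r)=(1+q(r))/2$, and $n^{-1}\ln Z\to B_{r,1}(\pi_r)$ in probability when $m/n\to r$.*

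**Proof.** Choose $\delta$ so that lemmas 6 and 7 hold with $4\delta$. Let $r_*$ be the largest $r$ with $[0,r]\subset\mathcal R$. Take $r_1>r_*$ inside the neighbourhoods of $r_*$ given by lemmas 4 and 6, and so close that $|q(r)-q(r_*)|\le\delta$ on $\mathcal R\cap[r_*,r_1]$. Then $r_1<r_{sat}$, and $\phi$ is continuous on $[0,r_1]$.

Extend $q$ continuously to $[0,r_1]$, preserving this bound and the range $[0,0.18]$. Put $s_0=(1+q)/2$. Part d) follows from (9).

Let $J=(r_*,r_1)\setminus\mathcal R$. This set is open, and it accumulates at $r_*$ by maximality. For $r\in[0,r_1]\setminus\mathcal R$, lemma 6 gives
$$\psi^-(r,\lambda)\ge2\phi(r)+\lambda(q(r)+3\delta)\quad\text{for all }\lambda>0.\tag{19}$$
Call $r\in[0,r_1]$ *high* if (19) holds with $\psi^+$ in place of $\psi^-$, and *low* otherwise. A low ratio belongs to $\mathcal R$, so it satisfies (15) by lemma 7.

The high ratios form a closed set, since $\psi^+$ is upper semicontinuous and $\phi,q$ are continuous. This set contains $J$, and hence $r_*$. It does not contain $0$, because $\psi^+(0,\lambda)=\ln(4\cosh\lambda)$. Let $r_{cr}\in(0,r_*]$ be its minimum. For a) and b), it remains to show that low and high ratios give the two alternatives.

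Let $r$ be low and $m/n\to r$. Apply (1) and (15) with small $\lambda$ of each sign, and compare with (9). For every $\varepsilon>0$, the pairs with $|\sigma\cdot\tau-q(r)|>\varepsilon$ are w.h.p. an exponentially small fraction of all pairs. Thus $s_0(r)$ is the only major value.

For high ratios we use the following observation. Let $0<\lambda\le1$, and suppose that a formula satisfies
$$N_\lambda\ge e^{n(2\phi(r)+\lambda(q(r)+2.8\delta))},\qquad Z^2\le e^{n(2\phi(r)+0.4\lambda\delta)}.\tag{20}$$
For large $n$, pairs with overlap below $q(r)+2\delta$ contribute less than half of $N_\lambda$. Every pair contributes at most $e^{\lambda n}$. Hence
$$N([s_0(r)+\delta,1])\ge\tfrac12e^{-\lambda n}N_\lambda\ge e^{-\lambda n}Z^2.\tag{21}$$

Let $r$ be high and fix $\lambda$. At every ratio slightly below $r$, lemma 5 and (9) show that (20) has probability at least $1/2$ for infinitely many $n$. Let $\lambda\to0$ and let the ratio increase to $r$. A diagonal choice gives a sequence with $m/n\to r$ along a subsequence of which
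$$N([s_0(r)+\delta,1])\ge e^{-o(n)}Z^2>0$$
with probability at least $1/2$. By compactness, some value in $[s_0(r)+\delta,1]$ is major. This proves a) and b).

Finally, let $r\in J\cup\{r_*\}$ and $\lambda=\min(\varepsilon,1)$. There are ratios $r'\in J$ above $r$ and arbitrarily close to it. Apply (19) at $r'$, then lemma 5 with arbitrarily small $\eta$, and use (9) and the continuity of $\phi$ and $q$. This shows that $\Phi(n,\lfloor rn\rfloor)$ satisfies (20) w.h.p. Now (21) proves c). ∎

## 3 Conclusion

Theorem 1 shows that, for every $k\ge5$, a discontinuity of the kind found in [1] for expected counts also occurs for actual counts, while the formula is still satisfiable. The major similarity degree follows a continuous curve up to $r_{cr}$ and then leaves it by a fixed positive amount. Such a discontinuity was previously known only for sufficiently large $k$, where [7] also gives the exact location and finer information.

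The proof gives no numerical value for $r_{cr}$ or $\delta$. The predictions of [4, 5] suggest that $r_{cr}=r_*$, that the second alternative holds throughout $[r_{cr},r_{sat})$, and that a jump also occurs for $k=4$. These three statements are not proved here.

**References**

1. K. Xu, W. Li, The SAT phase transition, arXiv:cs/0005024. See also arXiv:cs/0008008.
2. G. Carenini, ECCC report 2026/229.
3. D. Achlioptas, Y. Peres, The threshold for random $k$-SAT is $2^k\log2-O(k)$, *J. Amer. Math. Soc.* 17 (2004).
4. F. Krzakala, A. Montanari, F. Ricci-Tersenghi, G. Semerjian, L. Zdeborová, Gibbs states and the set of solutions of random constraint satisfaction problems, *PNAS* 104 (2007).
5. A. Montanari, F. Ricci-Tersenghi, G. Semerjian, Clusters of solutions and replica symmetry breaking in random $k$-satisfiability, arXiv:0802.3627.
6. M. Mézard, T. Mora, R. Zecchina, Clustering of solutions in the random satisfiability problem, *Phys. Rev. Lett.* 94 (2005).
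7. K. He, Z. Li, K. Yang, Condensation and counting in random $k$-SAT, arXiv:2612.43793.
8. M. Bayati, D. Gamarnik, P. Tetali, Combinatorial approach to the interpolation method and scaling limits in sparse random graphs, *Ann. Probab.* 41 (2013).
9. R. Monasson, R. Zecchina, Entropy of the $K$-satisfiability problem, *Phys. Rev. Lett.* 76 (1996).
10. L. Kirousis, E. Kranakis, D. Krizanc, Y. Stamatiou, Approximating the unsatisfiability threshold of random formulas, *Random Structures Algorithms* 12 (1998).
11. D. Aldous, A. Bandyopadhyay, A survey of max-type recursive distributional equations, *Ann. Appl. Probab.* 15 (2005).
12. S. Franz, M. Leone, Replica bounds for optimization problems and diluted spin systems, *J. Stat. Phys.* 111 (2003); D. Panchenko, M. Talagrand, Bounds for diluted mean-fields spin glass models, *Probab. Theory Related Fields* 130 (2004).
13. D. Panchenko, *The Sherrington–Kirkpatrick Model*, Springer, 2013.
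14. OpenAI, Computing the random 3-SAT threshold, preprint, 2026.
15. D. Panchenko, The satisfiability threshold for random $K$-SAT and the zero-temperature Mézard–Parisi formula, arXiv:2611.35973.
16. M. Talagrand, The high temperature case for the random $K$-sat problem, *Probab. Theory Related Fields* 119 (2001).
17. M. Aizenman, R. Sims, S. Starr, Extended variational principle for the Sherrington–Kirkpatrick spin-glass model, *Phys. Rev. B* 68 (2003).
18. S. Janson, E. Mossel, Robust reconstruction on trees is determined by the second eigenvalue, *Ann. Probab.* 32 (2004).
19. A. Montanari, Estimating random variables from random sparse observations, *Eur. Trans. Telecommun.* 19 (2008); A. Coja-Oghlan, F. Krzakala, W. Perkins, L. Zdeborová, Information-theoretic thresholds from the cavity method, *Adv. Math.* 333 (2018).
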